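# Custom Gradient Estimators Can Be Exponentially Stronger than the Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training needs a stand-in for the derivative of the quantizer. Schoenbauer, Moro, Lew and Howard showed that under SGD, a large class of stand-ins match the straight-through estimator (STE) up to $O(\eta^2)$ per step. They concluded that the choice is immaterial when the learning rate $\eta$ is small. We prove that their assumptions do not give equivalent training outcomes, however small $\eta$ is and however the STE is tuned. From one sample, a linear model with $d$ binary weights trained by SGD with the STE can learn at most $d+1$ of the $2^d$ possible teachers. We give an estimator, arbitrarily close to the STE, that learns all $2^d$ at every constant learning rate $\eta\le 1/10$. It also learns every teacher in polynomial time from $O(d/\log d)$ samples, where the STE is asymptotically no better than guessing. With random step sizes and slight weight decay, one generic sample suffices for every symmetric estimator that is not flat at the quantization boundary, including the usual tanh estimator. Finally, we give a shape condition under which an estimator does agree with the STE for all time.

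## 1 Introduction

**Gradient estimators look interchangeable.** Quantization-aware training (QAT) evaluates the loss at quantized weights $Q(w)$ and backpropagates through a surrogate $\hat Q$. Schoenbauer et al. [1] found a change of variables $M$ that turns an SGD step with $\hat Q$ into a step with the STE, plus a *convexity error* of order $\eta^2$. They advise replacing a custom estimator by the STE with an adjusted initialization and learning rate.

**The convexity error can do useful work.** The natural strengthening of their theorem would say that, for small $\eta$, a suitably tuned STE learns whatever a custom estimator learns. This is false by an exponential margin. The convexity error is small, but it points in directions in which the STE cannot move at all.

**Contributions.**

1. An estimator satisfying all assumptions of [1] for which gradient descent computes the binary expansion of the label. It fits any of $N$ equally spaced labels with $\log_2N$ weights in $\mathrm{poly}(N)/\eta^2$ steps. The STE needs $N-1$ weights. The exponent of $\eta$ is optimal.
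2. A proof that a broad class of symmetric estimators recover any teacher from one generic sample. The STE needs about $d/2$ samples, whatever the inputs.
3. A proof that estimators peaked at the boundary freeze the same weights as the STE forever, under small-step gradient descent on generic problems that the STE cannot solve.

**What this means in practice.** Tuning the initialization and learning rate is not a complete substitute for choosing the estimator. Over long runs, the shape of the estimator at the boundary can decide what is learned.

## 2 Background and Related Work

**The STE as mirror descent.** The STE [2] has been interpreted as dual averaging and mirror descent [3, 4]. In this language, the two models compared in [1] are the natural-gradient and mirror-descent discretizations of one flow [5]. We separate what the two discretizations can learn.

**Guarantees for the STE.** Jeong, Xin and Yin [6] bound the number of samples that suffice for the STE to recover a two-layer binary network. Ichikawa et al. [7] study the high-dimensional limit of quantized linear regression. Eamaz [8] shows that a quantized last layer that comes to rest is optimal, and bounds the average loss when it keeps moving. Nagel et al. [9] observe that weights oscillate at boundaries under the STE and several of its variants. We know of no earlier result separating a positive weight estimator from every initialization and schedule of the STE.

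**Leaving the span.** Lower bounds for algorithms confined to the span of their data are classical [10], as are the counting argument we use [11] and the threshold $d/2$ for recovering binary vectors by linear programming [12]. Proposition 5.1 only applies these ideas. Our contribution is the behavior of the custom estimators.

**Second-order effects.** Finite steps are known to break conservation laws of gradient flow [13, 14]. Second-order terms also drive SGD along manifolds of minimizers on the time scale $\eta^{-2}$ [15]. Our mechanism is related, but it is powered by boundary oscillations and needs no noise. Appendix C cancels a sequence of steps against its mirror image, an idea borrowed from the Prouhet–Thue–Morse construction and from nonlinear control [16].

## 3 Gradient Descent Terminology

**The model.** Let $Q(w)=+1$ for $w\ge0$ and $Q(w)=-1$ otherwise, applied coordinatewise. A *code* is a vector in $\{\pm1\}^d$. The rows of $X\in\mathbb R^{n\times d}$ are the samples, and the labels are $y=Xu^*$ for a code $u^*$ called the *teacher*. The loss is $f(u)=\frac12\|Xu-y\|^2$.

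**The update.** Write $q=\hat Q'$. The *$\hat Q$-net* follows
$$w_i^{(t+1)}=(1-\gamma)\,w_i^{(t)}-\eta_t\,g_i^{(t)}\,q\big(w_i^{(t)}\big).\tag{1}$$
Here $g^{(t)}$ is the gradient at $Q(w^{(t)})$ of $f$ or of one sample's loss, and $\gamma\in[0,1)$ is the weight decay. *Plain gradient descent* means full gradients, $\eta_t=\eta$ and $\gamma=0$.

A run *finds the teacher* when $Q(w^{(t)})=u^*$. All gradients then vanish, so the code never changes again.

**The competitor.** An *STE-net* is any sequence of the form
$$w^{(t+1)}=\beta_tw^{(t)}+X^\top\lambda_t,\qquad \beta_t>0,\quad\lambda_t\in\mathbb R^n.$$
This covers (1) with $q\equiv1$ under any schedule, batch order and momentum, even if these are chosen with knowledge of the teacher.

## 4 Intuition

**The Fence Post story.** You walk down a road lined with green and red posts. You want every green post behind you and every red post ahead. Whenever you pass a red post, you are sent back. If the posts are set in concrete, you shuffle around the first red one forever.

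Now suppose that each step near a post nudges it forward, and that each post is at least twice as loose as the next. Your shuffling pushes the red post down the road. When it meets a green post, both move, but the red one moves faster. It overtakes the green post, and you follow.

**The posts are the weights.** With one sample, your position is the accumulated error signal. A weight equals $+1$ when its post is behind you, and the colors are the teacher's bits. The STE keeps the posts fixed. The nudge is the convexity error.

## 5 Main Results

### 5.1 Definitions and Notation

**Admissible estimators.** We call $q$ *admissible* if it is positive, bounded and $L'$-Lipschitz. For the binary quantizer, the map of [1] is
$$M(w)=\int_0^w\frac{ds}{q(s)}.$$
It is an increasing, sign-preserving bijection of $\mathbb R$. The *matched STE-net* of [1] starts at $M(w^{(0)})$ and uses the same learning rate.

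**Peaks and valleys.** An admissible $q\in C^1$ is a *peak* if $wq'(w)<0$ for all small $w\neq0$. It is a *valley* if $wq'(w)>0$ for all $w\ne0$. The tanh estimator $\operatorname{sech}^2w$ [17] is a peak, and $1+\tanh^2w$ is a valley.

**Identifying samples.** A sample $x$ is *identifying* if $\langle x,u\rangle$ takes a different value at each code $u$. Almost every $x$ is identifying.

**Codes within reach.** Let $\mathcal C(X,z)=\{Q(z+X^\top\lambda):\lambda\in\mathbb R^n\}$.

### 5.2 Theorem Statements

We begin with the ceiling that no tuning of the STE can lift.

**Proposition 5.1.** *Let $1\le n\le d$. An STE-net visits only codes in $\mathcal C(X,w^{(0)})$, and*
$$|\mathcal C(X,w^{(0)})|\le\sum_{k=0}^n\binom dk .$$
*If $u^*$ is uniformly random and independent of $(X,w^{(0)})$, then*
$$\mathbb E\,\sup_t\frac{\langle Q(w^{(t)}),u^*\rangle}{d}\le\sqrt{\frac{2n}{d}\ln\frac{ed}{n}} .$$

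Thus one sample gives at most $d+1$ codes. If $n\le(\frac12-\delta)d$, Hoeffding's inequality shows that a random teacher is found with probability at most $e^{-2\delta^2d}$.

Our main example passes this ceiling with plain gradient descent.

**Theorem 5.2.** *Suppose that there is one sample $x$, and that:*

- *5.2.1.* $q(w)=1+c\cdot\mathrm{clip}(w,-1,1)$ with $0<c\le\frac12$. **(Ramp estimator)**
- *5.2.2.* $0<x_1\le\frac12$ and $0<x_{i+1}\le x_i/2$. **(Halving inputs)**
- *5.2.3.* $w^{(0)}\in[-14,-13]^d$ and $0<\eta\le\frac1{10}$. **(Teacher-independent setup)**

*Then plain gradient descent finds each of the $2^d$ teachers within $22/(c\,\eta^2x_d^4)$ steps.*

Now split the weights into blocks of size at most $k$, and give each block its own sample $(2^{-1},2^{-2},\dots)$. The blocks evolve independently, which gives the following.

**Corollary 5.3.** *For $1\le k\le d$ there are $\lceil d/k\rceil$ samples on which plain gradient descent, under 5.2.1 and 5.2.3, finds every teacher within $22\cdot16^k/(c\eta^2)$ steps.*

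With $k=\lfloor\log_2d\rfloor$, this is exact recovery from $O(d/\log d)$ samples in $22d^4/(c\eta^2)$ steps. On any inputs of that size, every STE-net has expected correlation $O(\sqrt{\log\log d/\log d})$ with a random teacher.

No admissible estimator improves the dependence on $\eta$.

**Proposition 5.4.** *Fix an admissible $q$ and any $X$. For almost every $w^{(0)}$, a $\hat Q$-net with $\gamma=0$ and $0\le\eta_t\le\eta$ needs $\Omega(\eta^{-2})$ steps, as $\eta\to0$, to find a teacher outside $\mathcal C(X,M(w^{(0)}))$.*

The ramp and its inputs were designed together. With random step sizes, neither needs to be designed.

**Theorem 5.5.** *Suppose that:*

- *5.5.1.* $q$ is admissible and even. **(Symmetric estimator)**
- *5.5.2.* $q'(w)=(\chi p+o(1))\,w^{p-1}$ as $w\downarrow0$, for some $\chi\neq0$ and $p\ge1$. **(Not flat at the boundary)**
- *5.5.3.* Some row $x$ of $X$ is identifying. **(One informative sample)**
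- *5.5.4.* Each step uses a uniformly random row and a uniformly random $\eta_t\in[0,\eta]$, all independent. **(Random steps)**

*Then in each of the following cases, the $\hat Q$-net finds every teacher almost surely, in finite expected time.*

*(a) The values of $\eta>0$ and $w^{(0)}$ are arbitrary, and $0<\gamma\le\gamma_0$, for a positive $\gamma_0=\gamma_0(q,X,\eta)$.*

*(b) The estimator is a valley, $n=1$, $\gamma=0$, and $0<\eta\le\eta_0$, for a positive $\eta_0=\eta_0(q,x,w^{(0)})$.*

Every nonconstant even analytic function satisfies 5.5.2. So among even analytic admissible estimators, the multiples of the STE are the only ones for which (a) fails.

Our last theorem gives a setting in which the conclusion of [1] does extend to all time.

**Theorem 5.6.** *Let $q$ be a peak and let $n<d$. The following holds for almost every $(X,w^{(0)})$ and every teacher $u^*\notin\mathcal C(X,M(w^{(0)}))$. The program*
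$$\max\{\langle M(w^{(0)}),u\rangle: Xu=y,\ u\in[-1,1]^d\}$$
*has a unique solution $\bar u$, with exactly $d-n$ entries equal to $\pm1$. There are $C,\eta_0>0$ such that under plain gradient descent with $\eta\le\eta_0$, both the $\hat Q$-net and the matched STE-net have these properties:*

1. *For all $t\ge C/\eta$, the code agrees with $\bar u$ in those $d-n$ entries.*
2. *From then on, the average of any $T$ consecutive codes is within $C(\eta+1/T)$ of $\bar u$.*
3. *The teacher is never found.*

The propositions are proved in Appendix A, and the theorems in Appendices B, C and D.

### 5.3 On the Assumptions and Implications of the Theorems

**The ramp meets the assumptions of [1].** It has $L_-=1-c$, $L_+=1+c$ and $L'=c$, and binary estimators are cyclical by the convention of [1]. The constant $c$ can be as small as we like. The one-step bound of [1] is not contradicted. What fails is the inference from that bound to the final model.

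**The STE is given wide latitude.** Its initialization may depend on the inputs, the estimator and the learning rate. It may not depend on the teacher, since it could then start at the answer. Proposition 5.1 does not cover clipping of latent weights or coordinatewise adaptive methods, and we make no claim about Adam.

**The ramp results are the quantitative ones.** Theorem 5.5 gives no useful bound on the running time. Its task is a subset-sum problem, so we do not expect an efficient bound in that generality. All results assume real-valued latent weights and noiseless labels.

## 6 A Worked Example

Take $x=(\frac12,\frac14)$, $u^*=(-1,+1)$ and $w^{(0)}=(-13,-13)$.

**The STE is stuck.** It conserves $w_1-2w_2$, which is positive at both $w^{(0)}$ and $M(w^{(0)})$. Hence $w_2\ge0$ forces $w_1>0$. The code ends up alternating between $(-1,-1)$ and $(+1,-1)$, with loss $1/8$ at every step.

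**The ramp gets through.** At first it alternates between the same two codes. Each step multiplies $1+cw_1$ by $1\pm c\eta/4$. These two factors have product less than one, so keeping $w_1$ near zero takes slightly more upward steps than downward ones. The surplus lifts $w_2$ by about $c(1-c)\eta^2/64$ per step until it enters the ramp. By Theorem 5.2, the run ends with zero loss.

## 7 Implications

**For practitioners.** Theorem 5.6 supports the advice of [1] for peaked estimators under plain gradient descent. The advice should not be extended to all positive estimators. Even for peaks, random step sizes and slight weight decay change what can eventually be learned.

**For researchers.** Estimators are usually designed so that $\hat Q$ resembles $Q$, which produces a peak. In our setting, peaks inherit the STE's ceiling under plain gradient descent, while a slope at the boundary removes it. We leave open whether some estimator can pass the $d/2$ threshold in polynomial time on Gaussian inputs.

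## References

[1] M. Schoenbauer, D. Moro, L. Lew, A. Howard. Custom gradient estimators are straight-through estimators in disguise. arXiv:2405.05171.

[2] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

[3] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[4] T. Ajanthan, K. Gupta, P. Torr, R. Hartley, P. Dokania. Mirror descent view for neural network quantization. arXiv:1910.08237.

[5] S. Gunasekar, B. Woodworth, N. Srebro. Mirrorless mirror descent: A natural derivation of mirror descent. arXiv:2004.01025.

[6] H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

[7] Y. Ichikawa, S. Kashiwamura, A. Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693.

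[8] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[9] M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. arXiv:2203.11086.

[10] M. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.

[11] N. Sauer. On the density of families of sets. J. Combin. Theory A, 1972.

[12] O. Mangasarian, B. Recht. Probability of unique integer solution to a system of linear equations. European J. Oper. Res., 2011.

[13] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[14] Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272.

[15] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

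[16] H. Sussmann. A general theorem on local controllability. SIAM J. Control Optim., 1987.

[17] H. Qin et al. Forward and backward information retention for accurate binary neural networks. CVPR, 2020.

## Appendix A. The Convexity Error and the Propositions

In the appendices, a prime on a state variable denotes its value after one step.

**Lemma A.1.** *Let $q$ be admissible, let $w'=w-a\,q(w)$ with $L'|a|\le\frac12$, and put $w_s=w-sa\,q(w)$. Then*
$$M(w')=M(w)-a+e,\qquad e=a\int_0^1\frac{q(w_s)-q(w)}{q(w_s)}\,ds,\qquad |e|\le L'a^2 .$$
*If $q\in C^1$, then $e=-\frac12a^2(q'(w)+o(1))$ as $a\to0$, uniformly for bounded $w$.*

*Proof.* Substitution gives $M(w')-M(w)=-a\int_0^1q(w)/q(w_s)\,ds$, which is the identity. The bound follows from
$$|q(w_s)-q(w)|\le sL'|a|\,q(w).\tag{2}$$
For $q\in C^1$, use $q(w_s)-q(w)=-sa\,q(w)(q'(w)+o(1))$. ∎

*Proof of Proposition 5.1.* By induction, $w^{(t)}$ is a positive multiple of a point of the affine space $\mathcal A=w^{(0)}+\mathrm{row}(X)$. So its code lies in $\mathcal C=Q(\mathcal A)$.

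Suppose that $\mathcal C$ realizes all sign patterns on some $n+1$ coordinates. Choose $b\ne0$ supported there with $Xb=0$, so that $\langle b,\cdot\rangle$ is constant on $\mathcal A$. This functional is $\ge0$ at a point whose code matches the signs of $b$, and $\le0$ at a point with the opposite signs. One inequality is strict, because at each coordinate of the support one of the two points is strictly negative. This is a contradiction.

Sauer's lemma [11] states that a set of codes that realizes all patterns on no $n+1$ coordinates has size at most $\sum_{k\le n}\binom dk\le(ed/n)^n$. Finally, each $\langle u,u^*\rangle$ is a sum of $d$ independent random signs. The sub-Gaussian maximal inequality bounds the expected maximum over $u\in\mathcal C$ by $\sqrt{2d\ln|\mathcal C|}$. ∎

*Proof of Proposition 5.4.* The set $K=Q^{-1}(u^*)+\mathrm{row}(X)$ is convex, so its boundary is null. Since $M$ is a $C^1$ diffeomorphism, for almost every $w^{(0)}$ the point $M(w^{(0)})$ either lies in $K$ or has distance $\delta>0$ from it. The first case means $u^*\in\mathcal C(X,M(w^{(0)}))$.

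In the second case, gradients are bounded, so Lemma A.1 puts $M(w^{(t)})$ within $O(t\eta^2)$ of $M(w^{(0)})+\mathrm{row}(X)$. Finding the teacher therefore requires $t=\Omega(\delta/\eta^2)$. ∎

## Appendix B. Proof of Theorem 5.2

We consider only steps taken before the teacher is found.

**Step 1: the walker and the posts.** Let $h=\eta(y-\langle x,Q(w)\rangle)$, so that $w_i'=w_i+hx_iq(w_i)$. Assumption 5.2.2 gives $\sum_{j>i}x_j\le x_i-x_d$. Hence the wrong bit of smallest index decides the sign of $h$, and
$$2\eta x_d\le|h|<2\eta .$$

Let $\lambda$ be the sum of all earlier values of $h$, and define
$$\zeta_i=M(w_i)/x_i,\qquad\theta_i=\lambda-\zeta_i .$$
Then $Q(w_i)=+1$ exactly when $\lambda\ge\theta_i$.

Apply Lemma A.1 with $a=-hx_i$. It gives $\theta_i'=\theta_i+\ell_i$, where $\ell_i=-e/x_i$ is the *slip*. Here $L'|a|\le0.05$ and $q$ is nondecreasing. Moreover, (2) is an equality within $[-1,1]$. So the integral formula for $e$ gives:

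- **(S1)** $0\le\ell_i\le0.6\,cx_ih^2$. In particular, $|\zeta_i'-\zeta_i|\le3\eta$.
- **(S2)** $\ell_i\ge0.45\,cx_ih^2$ if $w_i,w_i'\in[-1,1]$.
- **(S3)** $\ell_i=0$ if the segment from $w_i$ to $w_i'$ misses $(-1,1)$.

Put $A=-M(-13)\in[13,26]$. Initially $A\le x_i\theta_i\le A+2$. Since posts never move backward,
$$\theta_j\ge 2A/x_i\ge(A+13)/x_i\qquad\text{whenever }j>i.\tag{3}$$

Let $I_\pm=\{i:u_i^*=\pm1\}$, and let $\theta_-=\min_{j\in I_-}\theta_j$, with $\min\emptyset=\infty$. We prove by induction on time that
$$\theta_i\le(A+10)/x_i\qquad\text{for all }i\in I_+.\tag{4}$$
This holds initially. In Steps 2–4, assume that it holds up to the current time.

**Step 2: the walker turns back exactly at $\theta_-$.** If $\lambda<\theta_-$, all wrong bits lie in $I_+$, so $h>0$.

If $\lambda\ge\theta_j$ for some $j\in I_-$, then (3) and (4) show that every bit $i\in I_+$ with $i<j$ is correct. The first wrong bit then lies in $I_-$, so $h<0$.

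Since $\theta_-$ never decreases and $|h|<2\eta$, we have $\lambda<\theta_-+2\eta$ at all times up to and including the next one. Define the *front*
$$F=\min(\theta_-,\ \lambda+4\eta).$$
At all these times, $|F-\lambda|\le4\eta$.

**Step 3: the front advances.** First, $\lambda'+4\eta\ge F+|h|$. This is immediate if $h>0$. If $h<0$, it follows from $\lambda\ge\theta_-\ge F$ and $|h|<2\eta$.

Call $j\in I_-$ *active* if $\theta_j<F+|h|$. An active $j$ has $F\le\theta_j<F+2\eta$, so $|\zeta_j|\le6\eta$ and $|\zeta_j'|\le9\eta$. Since $|w|\le1.5|M(w)|$ and $x_j\le\frac12$, both $w_j$ and $w_j'$ lie in $[-1,1]$. By (S2),
$$F'-F\ge\min\Big(|h|,\ \min_{j\text{ active}}0.45\,cx_jh^2\Big).\tag{5}$$
Note that $|h|\ge cx_ih^2$ for every $i$. In particular,
$$F'-F\ge0.45\,cx_dh^2\ge1.8\,c\eta^2x_d^3 .\tag{6}$$

**Step 4: the front overtakes each post in $I_+$.** Fix $i\in I_+$ and consider a step with $\ell_i>0$. We have $|M(\pm1)|\le2\ln2<1.4$. By (S1) and (S3), both $|\zeta_i|$ and $|\zeta_i'|$ are at most $1.4/x_i+3\eta$. So both before and after the step,
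$$|F-\theta_i|\le1.4/x_i+7\eta\le1.8/x_i .\tag{7}$$

With (4), this gives $F+|h|\le(A+12)/x_i$. By (3), no $j>i$ is active. Every active $j$ therefore has $x_j\ge2x_i$, and (5) and (S1) give
$$F'-F\ge0.9\,cx_ih^2\ge1.5\,\ell_i .$$

Thus $F-\theta_i$ grows by at least $\ell_i/2$ in every step. For steps with $\ell_i=0$, this follows from (6). By (7), it grows by at most $3.6/x_i$ between the start of the first slipping step and the end of the latest one. The total slip of post $i$, including the current step, is therefore at most $7.2/x_i$. Since the post started at or below $(A+2)/x_i$, this proves (4) at the next time.

**Step 5: counting steps.** Initially $F>0$. By (6), after at most $21/(c\eta^2x_d^4)$ steps we have $F\ge37/x_d\ge(A+11)/x_d$. From then on $\lambda\ge(A+10)/x_d$, so all bits in $I_+$ are correct.

As long as some bit is still wrong, we must have $\theta_-\le\lambda<\theta_-+2\eta$, and each step lowers $\lambda$ by at least $2\eta x_d$. This lasts at most $1/x_d+1$ further steps. The total is at most $22/(c\eta^2x_d^4)$. ∎

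## Appendix C. Proof of Theorem 5.5

We first show that suitable step sizes lead from the origin to any code. We then show that training can always return near the origin.

Rescale $q$ and $\eta$ so that $q(0)=1$. Since $x$ is identifying, the numbers $\xi_i=|x_i|^p$ are positive and distinct. Also, the residual $r=\langle x,Q(w)-u^*\rangle$ vanishes only at the teacher. Let $r_{\min}$ and $R$ be its least and greatest nonzero absolute values.

Put $v_i=w_i/x_i$. When $\gamma=0$, a step on the sample $x$ is
$$T_h(v)_i=v_i+h\,q(x_iv_i),\qquad h=-\eta_tr .$$

Call a step $h$ *opposed* at $v$ if $hv_i<0$ for all $i$. If all $v_i>0$, the prediction takes its maximum value $\|x\|_1$, so $r\geq0$. The negative case is symmetric. Hence, until the teacher is found, every opposed step with $|h|<\eta r_{\min}$ is produced by some $\eta_t\in(0,\eta)$.

A *word* $H$ is a finite sequence of steps, and $H(v)$ is the result of applying them in order. Let $-H$ be the word with all steps negated. Since $q$ is even, $(-H)(v)=-H(-v)$.

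**Lemma C.1.** *For every $\sigma\in\{\pm1\}^d$ and $h_0>0$, there is a word with steps of size less than $h_0$ such that, when it is run from $0$, every step after the first is opposed and the final state has $\sigma_iv_i>0$ for all $i$. The sign of the first step can be prescribed.*

*Proof.* Products of vectors are coordinatewise, and limits are as $\epsilon\downarrow0$. A *gadget* is a family $H=H_\epsilon$ of words of a fixed length at least two, with steps $O(\epsilon)$. It has an *order* $\alpha>1$, a *profile* $P\in\mathbb R^d$ and a *gain* $\kappa\ne0$, and satisfies:

- **(G1)** The first step is positive. In the run from $0$, every later step is opposed, and is taken at a state with $\min_i|v_i|/\epsilon^\alpha\to\infty$.
- **(G2)** $H(0)=\epsilon^\alpha(P+o(1))$.
- **(G3)** For $v,\tilde v=O(\epsilon^\alpha)$ with nonpositive coordinates,
$$H(v)-H(\tilde v)=\big(\mathbf 1+\kappa\epsilon^p\xi+o(\epsilon^p)\big)(v-\tilde v).$$

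By 5.5.2, on states of size $O(\epsilon)$ the map $T_h$ multiplies coordinate differences by
$$1+O(|h|\epsilon^{p-1}).\tag{8}$$
This has two consequences for a gadget $H$.

(i) From any $v=O(\epsilon^\alpha)$, all steps after the first remain opposed, and $H(v)=v+\epsilon^\alpha(P+o(1))$. The same holds for $-H$ with $-P$.

(ii) For fixed $\nu\in\mathbb R$, adding $\nu\epsilon^\alpha$ to the last step gives a gadget with profile $P+\nu\mathbf 1$ and the same order and gain. Indeed, (G1) and (G2) show that the last step is much larger than $\epsilon^\alpha$, so its sign is kept. The factor in (G3) changes by $O(\epsilon^{\alpha+p-1})=o(\epsilon^p)$.

**The first gadget.** The word $(\epsilon,-\epsilon)$ sends $0$ to $\epsilon\mathbf 1$ and then to $\epsilon^{1+p}(-\chi\xi+o(1))$. So (G1) and (G2) hold with $\alpha=1+p$ and $P=-\chi\xi$.

For (G3), use the mean value theorem. The second step contributes the factor $1-\chi p\,\xi_i\epsilon^p+o(\epsilon^p)$. The first contributes $1+o(\epsilon^p)$ if $p>1$, and $1-\chi\xi_i\epsilon+o(\epsilon)$ if $p=1$. The gain is $-\chi p$ or $-2\chi$ respectively, and both are nonzero.

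**Doubling.** Let $H$ be a gadget. Use (ii) to arrange that all $P_i>1$, and form
$$H^+=(H,\ -\epsilon^\alpha,\ -H,\ +\epsilon^\alpha).$$
Run it from $0$. After $H$ the state is $U=H(0)$, which is positive, so the step $-\epsilon^\alpha$ is opposed. It leads to
$$V=U-\epsilon^\alpha\mathbf 1+O(\epsilon^{\alpha+\alpha p})=\epsilon^\alpha(P-\mathbf 1+o(1)).$$
This is still positive, so the first step of $-H$ is opposed. Its other steps are opposed by (i). By (G3) and $\alpha p>p$,
$$(-H)(V)=-U+\big(\mathbf 1+\kappa\epsilon^p\xi+o(\epsilon^p)\big)V=-\epsilon^\alpha\mathbf 1+\epsilon^{\alpha+p}\big(\kappa\xi(P-\mathbf 1)+o(1)\big).$$
The last step is therefore opposed, and it removes $-\epsilon^\alpha\mathbf 1$ up to $o(\epsilon^{\alpha+p})$.

All intermediate states have coordinates of size $\Omega(\epsilon^\alpha)$. Hence $H^+$ satisfies (G1) and (G2) with order $\alpha+p$ and profile $\kappa\xi(P-\mathbf 1)$.

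For (G3), start at nonpositive states of size $O(\epsilon^{\alpha+p})$. The word $-H$ is then entered at positive states of size $O(\epsilon^\alpha)$. So $H$ and $-H$ each contribute $\mathbf 1+\kappa\epsilon^p\xi+o(\epsilon^p)$. By (8), the two short steps contribute $\mathbf 1+o(\epsilon^p)$. Thus $H^+$ is a gadget with gain $2\kappa$.

**Assembly.** By induction, for each $k\ge1$ there is a gadget $H_k$, of some order $\alpha_k$, whose profile $P_k$ is a polynomial in $\xi$ of degree exactly $k$. The $\xi_i$ are distinct, so interpolation gives
$$\sigma=b_0\mathbf 1+\sum_{k=1}^{d-1}b_kP_k .$$

Let $\delta\downarrow0$. Open with the step $\delta$, followed by $-2\delta$ if a negative state is needed next. This already handles $\sigma=\pm\mathbf 1$.

Otherwise, for each $k\ge1$ with $b_k\neq0$, run $\operatorname{sign}(b_k)H_k$ at the scale $\epsilon^{\alpha_k}=|b_k|\delta$. By (i) and (ii), this adds $\delta(b_kP_k+\nu_k\mathbf 1+o(1))$ to the state, where we may choose the constant $\nu_k$. For every gadget but the last, choose it so that the next gadget's first step is opposed. For the last, choose it so that the final state is $\delta(\sigma+o(1))$.

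For small $\delta$ this word has the required properties and a positive first step. For a negative first step, negate the word built for $-\sigma$. ∎

**Lemma C.2.** *There are a neighborhood $\mathcal U$ of $0$, an integer $N$ and numbers $\pi,\gamma_0\in(0,1)$ such that, for $0\le\gamma\le\gamma_0$, a run started in $\mathcal U$ finds the teacher within $N$ steps with probability at least $\pi$.*

*Proof.* Apply Lemma C.1 with $\sigma_i=\operatorname{sign}(x_i)u_i^*$ and $h_0=\eta r_{\min}$, once for each sign of the first step. The conclusions are finitely many strict inequalities. By continuity they survive small changes in the starting point, the steps and $\gamma$.

At a starting point with $r\neq0$, use the word whose first step has the sign of $-r$. At each step, the conditional probability of drawing the row $x$, together with a rate that puts $h$ within the allowed tolerance, is bounded below by a positive constant. There are finitely many teachers, so the constants can be chosen to work for all of them. ∎

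It now suffices to show that, from every state the run can occupy, it reaches $\mathcal U$ or the teacher within a fixed number of steps with probability bounded below. Lemma C.2 and the Markov property then give a geometric tail for the hitting time.

**Proof of (a).** Let $G$ bound all $|g_i\,q(w_i)|$. By (1), at all times
$$\|w\|_\infty\le B:=\max(\|w^{(0)}\|_\infty,\ \eta G/\gamma).$$
With probability $(\tau/\eta)^m$, the next $m$ rates are all at most $\tau$. They leave $\|w\|_\infty\le(1-\gamma)^mB+\tau G/\gamma$. For large $m$ and small $\tau$, this puts $w$ in $\mathcal U$. ∎

**Proof of (b).** Put $\zeta_i=M(w_i)/x_i$, which has the sign of $v_i$. Lemma A.1 gives $\zeta_i'=\zeta_i+h+O(h^2)$. On bounded sets it gives, more precisely,
$$\zeta_i'=\zeta_i+h-\tfrac12h^2\big(\psi_i(\zeta_i)+o(1)\big),\qquad\psi_i(s)=x_i\,q'\big(M^{-1}(x_is)\big).\tag{9}$$
For a valley, $\psi_i(s)$ is continuous and has the sign of $s$.

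*Claim.* For all $B,\delta>0$ and all sufficiently small $\tau$, a run started with $\|\zeta\|_\infty\le B$ has two properties:

- If all rates are at most $\tau$, then $\|\zeta\|_\infty\le2B+3\delta$ forever.
- If all rates lie in $[\tau/2,\tau]$, it reaches the teacher or $\|\zeta\|_\infty\le2\delta$ within a number of steps that does not depend on the start.

To prove this, take $\tau$ so small that $b:=2\tau R\le\delta$ and each $\zeta_i$ moves in the direction of $h$ by between $|h|/2$ and $b$. Call $\zeta$ *centered* if $\min\zeta\le b$ and $\max\zeta\ge-b$. Let $S=\max\zeta-\min\zeta$. A centered state has $\|\zeta\|_\infty\le S+b$.

When all coordinates have the same strict sign, $h$ has the opposite sign. So a centered state stays centered. An uncentered state shrinks without changing sign until it is centered, and at that time $S\le2B$.

Suppose that $\zeta$ is centered and $\delta\le S\le2B+2\delta$. Let $i$ and $j$ attain the maximum and minimum of $\zeta'$. As $\tau\to0$, the pair $(\zeta_i,\zeta_j)$ lies within $o(1)$ of the compact set
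$$\{(s,\tilde s):\ s\ge0\ge\tilde s,\ \ \delta\le s-\tilde s\le2B+2\delta\}.$$
On this set $\psi_i(s)-\psi_j(\tilde s)>0$. By (9), there is $c_0>0$ such that $S'\le S-c_0h^2$ for small $\tau$. If instead $S<\delta$, then $S'\le S+O(h^2)<2\delta$. This proves the first property.

For the second, $|h|\ge\tau r_{\min}/2$ until the teacher is found. So centering, and then reducing $S$ below $\delta$, each take boundedly many steps. This proves the claim.

The first property, with $\delta=1$, gives $\eta_0$ and a bound $B'$ on the whole run. Apply the second with $B'$, with $\tau\le\eta$, and with $\delta$ so small that $\|\zeta\|_\infty\le2\delta$ implies $w\in\mathcal U$. Any $m$ consecutive rates lie in $[\tau/2,\tau]$ with probability $(\tau/2\eta)^m>0$, as required. ∎

## Appendix D. Proof of Theorem 5.6

Write $z=M(w)$.

**Step 1: the generic linear program.** For almost every $X$, the submatrix $X_B$ is invertible for every set $B$ of $n$ columns. Define
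$$\mu(z)=X_B^{-\top}z_B,\qquad\rho(z)=z-X^\top\mu(z).$$
Then $\rho_B=0$, and $\rho$ vanishes on $\mathrm{row}(X)$. For almost every $(X,w^{(0)})$, we have $\rho_i(z^{(0)})\ne0$ for all $B$ and all $i\notin B$.

The program is feasible and bounded, so it has an optimal basis $B$. Let $J$ be its complement. On the feasible set the objective equals $\langle\rho(z^{(0)}),u\rangle$ plus a constant. The solution is therefore unique, with
$$\bar u_J=\operatorname{sign}\rho_J(z^{(0)}),\qquad \bar u_B=u_B^*-X_B^{-1}X_J(\bar u_J-u_J^*).$$

If $\bar u_J=u_J^*$, then $\rho(z^{(0)})+\epsilon X^\top X_B^{-\top}u_B^*$ has code $u^*$ for small $\epsilon>0$. This contradicts $u^*\notin\mathcal C(X,z^{(0)})$. So $\bar u_J\ne u_J^*$.

Outside finitely many null sets of matrices $X$, no entry of $\bar u_B$ then equals $\pm1$. We may also assume that no entry of $\nabla f(u)=X^\top X(u-u^*)$ vanishes at any code $u\ne u^*$, since each entry is a nonzero polynomial in $X$.

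**Step 2: the dynamics.** Let $r=X(Q(z)-\bar u)$, and let $R$ bound $\|r\|$. By Lemma A.1, $z'=z-\eta X^\top r+e$ with $e=O(\eta^2)$. For the matched STE-net the same holds with $e=0$. Hence
$$\mu'=\mu-\eta r+X_B^{-\top}e_B,\qquad\rho'=\rho+e-X^\top X_B^{-\top}e_B .\tag{10}$$

Choose $m>0$ so that $\bar u_i\rho_i(z^{(0)})\ge3m$ on $J$, and so that $wq'(w)<0$ whenever $0<|M(w)|\le3m$. We prove by induction on time that
$$\bar u_i\rho_i\ge m\qquad\text{for all }i\in J.\tag{11}$$

**Step 3: $\mu$ becomes small.** While (11) holds, $\bar u_i=Q(\rho_i)$ on $J$. Since $Q$ is monotone,
$$\langle\mu,r\rangle=\langle z-\rho,\ Q(z)-\bar u\rangle\ge\sum_{i\in B}(1-|\bar u_i|)|z_i|\ge a\|\mu\|$$
for a constant $a\in(0,R]$. If $\|\mu\|\ge\eta R^2/a$, then
$$\|\mu-\eta r\|^2\le\|\mu\|^2-a\eta\|\mu\|\le(\|\mu\|-a\eta/2)^2 .$$
So $\|\mu'\|\le\|\mu\|-a\eta/4$ for small $\eta$. Every step changes $\mu$ by $O(\eta)$. Hence there is a constant $C_1$ such that $\|\mu\|\le C_1\eta$ from time $C_1/\eta$ on, for as long as (11) holds.

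**Step 4: the peak protects (11).** For the STE-net, $\rho$ is constant. For the $\hat Q$-net, $\rho$ changes by only $O(\eta)$ during the first $\lceil C_1/\eta\rceil$ steps, so (11) holds there.

Afterward $z=\rho+O(\eta)$. Thus $Q(z_J)=\bar u_J$, and all $|g_i|$ are bounded away from zero by Step 1. Since $z_B=O(\eta)$ and $q'(0)=0$, Lemma A.1 gives $e_B=o(\eta^2)$.

Fix $i\in J$. If $\bar u_i\rho_i>2m$, one step cannot violate (11). Otherwise $\bar u_iz_i\in[m/2,3m]$, where $-\bar u_iq'(w_i)$ is bounded below by a positive constant. By Lemma A.1, $\bar u_ie_i\ge c_1\eta^2$ for some constant $c_1>0$. By (10), $\bar u_i\rho_i$ then increases. This closes the induction and proves property 1.

**Step 5: conclusion.** Sum the first equation of (10) over $T$ consecutive steps after time $C_1/\eta$. The average of $r=X_B(Q(z_B)-\bar u_B)$ is $O(\eta+1/T)$, and inverting $X_B$ gives property 2. A run that found the teacher would keep that code forever. This contradicts property 1 because $\bar u_J\ne u_J^*$, which proves property 3. ∎
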